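\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dtv}{d_{TV}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}

\title{The optimal degree for power variations\\ of long-memory Gaussian sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract:} We determine how much the normal approximation of a standardized even power variation improves when its degree may depend on the sample size $n$. The data are stationary and Gaussian, with long memory of fractional-noise type and Hurst parameter $H$. We find the exact order of the total variation error for degrees equivalent to $c\log n$, $0<c<1$, and then optimize over all even degrees. For $2/3<H<(3+\log 2)/4$ the best degree beats the quadratic variation by a power of $n$. For $H>(3+\log 2)/4$ no choice of degrees gives a standard normal limit. Two further lower bounds concern general even polynomials of degree $o(\log n)$, and arbitrary estimators of the variance.

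\section{Introduction}

Every even empirical moment of a centered stationary Gaussian sequence gives an estimator of its variance. Under long memory, the normal approximation of these estimators deteriorates as $H$ approaches $3/4$, and it fails beyond that value. Es-Sebaiy and Viens \cite[Section 3.4.1]{ESV} observed that a polynomial of high degree might help, because it can give little weight to the second Wiener chaos. They also observed that their constants explode with the degree, and they left open how to balance the two effects. We solve this problem for power variations, with matching upper and lower bounds.

\subsection{Background and main ideas}

Three lines of earlier work are close to ours.

\begin{itemize}
\item \emph{Fixed functions.} For fractional Gaussian noise, the total variation error of the standardized quadratic variation has order $n^{-1/2}$ if $H<2/3$, order $n^{6H-9/2}$ if $2/3<H<3/4$, and order $\log^{-3/2}n$ if $H=3/4$ \cite{BBNP,NP,NV}. For general even polynomials the bounds of \cite{ESV} are at best $n^{-1/4}$. Nualart and Zhou \cite{NZ} later obtained the quadratic rates, for $H<3/4$, as upper bounds for each fixed smooth function of Hermite rank two; see \cite{NPY} for less regular functions. For $H>3/4$ such functions have Rosenblatt limits \cite{Ta,DM}.

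\item \emph{Growing powers of independent variables.} Their sums pass from normal to stable behavior at a critical power, which is logarithmic in $n$ for Gaussian data \cite{BBM,Bo,Ja}. Related transitions for $\ell_p$ norms are studied in \cite{LT}. That truncated moments give the exact rate for independent summands is the theme of Hall's book \cite{Ha}.

\item \emph{Large values under long memory.} Kulik and Soulier \cite{KS} showed that the tail empirical process of a long-memory stochastic volatility model behaves as for independent data once the threshold is high enough. A high power acts here like their high threshold. We borrow their device of splitting a sum by conditioning on a long-memory component.
\end{itemize}

We know of no earlier rate, for degrees of order $\log n$ under long memory, with a matching lower bound. Our approach rests on the following points.

\begin{itemize}
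\item Fourth-moment methods cannot locate the threshold. Already for independent data, the fourth cumulant of the variation of degree $q$ has order $4^q/n$, so it diverges well before normality is lost.

\item We write the data as an $m$-dependent sequence plus a long-memory sequence of small variance. The first is treated by the differential equation method of Tikhomirov \cite{Ti}, and the second by the Malliavin calculus of \cite{NPb}. The small variance offsets the exponential growth of the constants.

\item This yields an approximation by an infinitely divisible law whose L\'evy measure has two parts, due to large observations and to long memory. Both live on the positive half-line, so they cannot cancel. This is the source of the lower bounds.
\end{itemize}

\subsection{Overview of the results}

Let $Z$ satisfy Condition (A) of Section \ref{notation}, with $H\in(1/2,1)$. Fractional Gaussian noise and the sampled stationary fractional Ornstein--Uhlenbeck process are examples. For even $q$, let $F_{q,n}$ be $\sum_{j<n}Z_j^q$, centered and divided by its standard deviation. Let $N$ be standard normal.

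\begin{itemize}
\item \emph{Exact rate} (Theorem \ref{rate}). If $q/\log n\to c\in(0,1)$, then
\[
\dtv(F_{q,n},N)\asymp\min(1,\ell+w^3),\qquad w=q\,2^{-q/2}n^{2H-3/2},
\]
where $\ell$ is the truncated third moment in (\ref{lw}).

\item \emph{Best degree} (Theorem \ref{best}). Set
\[
H^\circ=\frac23+\frac{\log3}{4(1+\log(3/2))}\approx0.862,\qquad H^*=\frac{3+\log2}{4}\approx0.923 .
\]
\begin{itemize}
\item For $2/3<H<H^\circ$,
\[
\inf_{q}\dtv(F_{q,n},N)\asymp n^{-1/2}\big(n^{6H-4}\log^3n\big)^{\log(3/2)/\log3}.
\]
At $H=3/4$ the logarithmic rate of the quadratic variation thus becomes $n^{-0.315\ldots}$, up to logarithms.
\item The best rate remains a negative power of $n$, which we identify, for $H^\circ\le H<H^*$. For $H>H^*$ the infimum stays bounded away from zero.
\item For $5/8<H<3/4$ we also find the best rate when one normalizes by the asymptotic variance, as in the discussion of \cite{ESV}.
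\end{itemize}

\item \emph{Smaller degrees do not suffice} (Theorem \ref{barrier}). For $H>2/3$, no sequence of even polynomials of degree $o(\log n)$ improves the exponent of the quadratic variation, except when the unknown variance lies in a set of vanishing measure.

\item \emph{Normality has a price} (Theorem \ref{price}). For $H>3/4$ the quadratic estimator has error of order $n^{2H-2}$. No estimator with this accuracy is asymptotically normal and correctly centered under all small perturbations of the spectrum. If $3/4<H<H^*$, power variations are, with an arbitrarily slowly growing loss of accuracy.
\end{itemize}

Section \ref{tools} gathers the Gaussian tools. Section \ref{growing} establishes the exact rate, and Section \ref{optim} optimizes it. Section \ref{all} treats arbitrary estimators, and Section \ref{fou} drift estimation. The three most technical proofs are in the Appendix.

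\section{Tools from analysis on Wiener space}\label{tools}

We write $a\lesssim b$ if $a\le Cb$ for large $n$, and $a\asymp b$ if also $b\lesssim a$. Constants never depend on $n$ or on a Fourier variable. All asymptotic statements hold, with the same proofs, along subsequences. Time indices run over $\{0,\dots,n-1\}$, and $H_k$ is the monic Hermite polynomial of degree $k$. Recall that $2\dtv(X,Y)\ge|Eg(X)-Eg(Y)|$ if $|g|\le1$.

We use the multiple integrals $I_a$, the contractions $\otimes_r$, the derivative $D$ and the Ornstein--Uhlenbeck generator $L$ as in \cite{NPb}, together with three standard facts.

\begin{itemize}
\item For $B,V\in\mathbb D^{1,2}$ with $EV=0$, one has $E[VB]=E\langle DB,-DL^{-1}V\rangle$. Moreover
\begin{equation}\label{product}
\langle DI_a(g),DI_b(h)\rangle=\sum_{r=1}^{a\wedge b}r\,r!\binom ar\binom br I_{a+b-2r}(g\tilde\otimes_rh).
\end{equation}
\item If $(N,N')$ is a standard normal pair with correlation $\sqrt\delta$, then $E[H_k(N)|N']=\delta^{k/2}H_k(N')$. Also $\|E[g(N)|N']\|_b\le\|g(N)\|_a$ whenever $1<a\le b$ and $\delta\le(a-1)/(b-1)$ (Nelson's hypercontractivity).
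\item Let $g,h$ be even square-integrable functions of two jointly Gaussian centered vectors. Let $r$ be the largest correlation between a linear form in the first vector and one in the second. Then $|\Cov(g,h)|\le r^2\|g\|_2\|h\|_2$ (Gebelein's inequality in rank two; compare \cite[Lemma 1]{Ar}).
\end{itemize}

Put $R_t(x)=e^{\ii tx}-1-\ii tx+t^2x^2/2$. For $2\le p\le3$, Taylor's formula gives
\begin{equation}\label{taylor}
\begin{gathered}
|R_t(x)|\le|tx|^p,\qquad|\partial_xR_t(x)|\le2|t|^p|x|^{p-1},\\
|R_t(x)|+|\partial_tR_t(x)|\le C(1+|t|)^3\min(x^2,|x|^3).
\end{gathered}
\end{equation}
For a positive measure $\nu$ on $(0,\infty)$ with finite second moment, let
\[
\Psi_\nu(t)=\exp\Big(-\frac{t^2}2+\int R_t\,d\nu\Big).
\]

\begin{lemma}\label{skew}
If $\int x^2d\nu\le3$, then $|\operatorname{Im}\Psi_\nu(1)|\gtrsim\int\min(1,x^3)\,d\nu$, with an absolute constant.
\end{lemma}

\begin{proof}
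Since $\operatorname{Re}R_1\ge0$, we have $|\Psi_\nu(1)|\ge e^{-1/2}$. The argument of $\Psi_\nu(1)$ is $-\int(x-\sin x)\,d\nu$. The inequalities $\frac17\min(1,x^3)\le x-\sin x\le x^2/2$ place this argument in $[-3/2,0]$ and give the claim.
\end{proof}

Fix $\alpha\in(0,1)$ and set
\[
S_a=\sum_{|k|<n}(1+|k|)^{-a\alpha}=n^{(1-a\alpha)_++o(1)}.
\]
Note that $S_a\asymp n^{1-a\alpha}$ if $a\alpha<1$. Let $\xi$ be a centered stationary Gaussian sequence with unit variance, whose correlation $\varrho(k)$ is equivalent to a positive multiple of $k^{-\alpha}$. Write $\varrho_{jk}=\varrho(j-k)$. Young's convolution inequality gives
\begin{equation}\label{young}
\sup_{j,j'}\sum_{k,l}|\varrho_{jk}\varrho_{kl}\varrho_{lj'}|\lesssim S_{3/2}^2 .
\end{equation}
For a finite real sequence $(a_k)_{k\ge1}$ with $a_1>0$, define
\begin{equation}\label{WV}
J_b=\sum_j\frac{H_b(\xi_j)}{\sqrt{b!}},\qquad W=a_1J_2,\qquad V=\sum_{k\ge2}a_kJ_{2k},\qquad\|a\|=\sum_{k\ge1}4^k|a_k|.
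\end{equation}
We can write $W=\sum_j\lambda_j(N_j^2-1)$ with independent standard normal $N_j$, where the $\lambda_j\ge0$ are the eigenvalues of the matrix $(a_1\varrho_{jk}/\sqrt2)$. Hence
\begin{equation}\label{cfW}
Ee^{\ii tW}=\exp\Big(-\frac{t^2}2EW^2+\int R_t\,d\nu_W\Big),\qquad\nu_W(dx)=\sum_{j:\lambda_j>0}\frac{e^{-x/(2\lambda_j)}}{2x}\,dx .
\end{equation}
If $EW^2\le1$, then
\begin{equation}\label{nuW}
\begin{gathered}
\int x^2d\nu_W=EW^2\asymp a_1^2nS_2,\qquad\int x^3d\nu_W=8\sum_j\lambda_j^3\lesssim a_1^3nS_{3/2}^2,\\
\int\min(1,x^3)\,d\nu_W\gtrsim(a_1n^{1-\alpha})^3 .
\end{gathered}
\end{equation}
The second estimate follows from (\ref{young}). For the third, the Rayleigh quotient of the constant vector gives $1\ge\max_j\lambda_j\gtrsim a_1n^{1-\alpha}$, and one integrates over $(0,\max_j\lambda_j)$.

The next lemma says that $V$ is nearly normal and nearly independent of $W$. The method is that of \cite{NPb}; what we need is that the degree enters only through $\|a\|$.

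\begin{lemma}\label{decouple}
Let $\kappa=\min\{\alpha,(1-\alpha)/2,3/2-2\alpha\}$. Uniformly in $t$ and in the sequence $a$,
\[
\big|Ee^{\ii t(W+V)}-e^{-t^2EV^2/2}Ee^{\ii tW}\big|\le t^2\big(n^{1-\alpha}\|a\|\big)^2n^{-\kappa+o(1)} .
\]
\end{lemma}

The proof is in the Appendix.

\section{Power variations of growing degree}\label{growing}

\subsection{Notation and first estimates}\label{notation}

From now on $Z$ is a centered stationary Gaussian sequence with variance $v>0$, whose correlation $\rho$ satisfies the following condition.

\medskip
\noindent\textbf{Condition (A).} For some $H\in(1/2,1)$ and $A,A'>0$, with $\alpha=2-2H$, one has $\rho(k)\sim Ak^{-\alpha}$ as $k\to\infty$. Moreover $\rho(k)=\int_{-\pi}^\pi e^{\ii kx}\varphi(x)\,dx$, where $\varphi$ is even, continuous on $[-\pi,\pi]\setminus\{0\}$, and $\varphi(x)\ge A'|x|^{\alpha-1}$.
\medskip

In particular $\bar\rho:=\sup_{k\ne0}|\rho(k)|<1$. Standardized power variations do not depend on $v$, so we take $v=1$ unless stated otherwise. For an even integer $q=q_n\ge2$, put
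\[
\mu_a=E|N|^a,\qquad s^2=\Var\sum_jZ_j^q,\qquad F=F_{q,n}=\frac1s\sum_j(Z_j^q-\mu_q).
\]
If $H<3/4$, the asymptotic variance $u_q=\sum_{k\in\mathbb Z}\Cov(Z_0^q,Z_k^q)$ is finite, and we also set $\tilde F_{q,n}=sF_{q,n}/\sqrt{nu_q}$. The two quantities that govern the rate are
\begin{equation}\label{lw}
\ell=nE\min(1,\Upsilon^3)\quad\text{with}\quad\Upsilon=\frac{N^q}{\sqrt{n\mu_{2q}}},\qquad\text{and}\qquad w=q\,2^{-q/2}n^{1/2-\alpha}.
\end{equation}
Stirling's formula gives $\mu_a\sim\sqrt2(a/e)^{a/2}$. Thus, for fixed $a,b\ge1$,
\begin{equation}\label{mom}
\|N^q\|_a\asymp(a/b)^{q/2}\|N^q\|_b,\qquad\mu_{2q}\asymp2^q\mu_q^2,\qquad nE\Upsilon^a\asymp n^{1-a/2}(a/2)^{aq/2}.
\end{equation}
With $c^\circ=1/(1+\log(3/2))$, define
\[
\psi(c)=\max_{2\le a\le3}\Big(\frac a2-1-\frac{ac}2\log\frac a2\Big)=
\begin{cases}\frac12-\frac32c\log\frac32,&0\le c\le c^\circ,\\[2pt] c\,e^{1/c-1}-1,&c^\circ\le c\le1.\end{cases}
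\]
This function is convex and strictly decreasing from $1/2$ to $0$, so $\psi(c)\le(1-c)/2$. For $c>0$ the maximum is attained at $p=\min(3,p_*)$, where $p_*=2e^{1/c-1}$.

\begin{lemma}\label{ell}
Let $q/\log n\to c\in(0,1]$. Then $\ell$ and $nE\Upsilon^p$ are both $n^{-\psi(c)+o(1)}$. If $c<c^\circ$, then $\ell\asymp(3/2)^{3q/2}n^{-1/2}$. If $c<1$, then $nE\min(\Upsilon^2,\Upsilon^3)\lesssim\ell$.
\end{lemma}

\begin{proof}
By (\ref{mom}), $\ell\le nE\Upsilon^p=n^{-\psi(c)+o(1)}$. The event $\{pq\le N^2\le pq+1\}$ has probability $n^{-pc/2+o(1)}$. On it, $\Upsilon=n^{y+o(1)}$ with $y=\frac c2\log(p/p_*)\le0$. Either $p=3$ or $y=0$, so $\ell\ge n^{1-pc/2+py+o(1)}=n^{-\psi(c)+o(1)}$.

If $c<c^\circ$, pick $a\in(3,p_*)$. Then $E[\Upsilon^3;\Upsilon>1]\le E\Upsilon^a=o(E\Upsilon^3)$ by (\ref{mom}), so $\ell\sim nE\Upsilon^3$.

Finally let $c<1$, and define $x_n>0$ by $x_n^q=\sqrt{n\mu_{2q}}$. Then $x_n^2/q\to p_*>2$. Since $e^{x^2/2}P(N>x)$ decreases, for $z\ge1$ we have
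\[
P(\Upsilon>z)\le P(\Upsilon>1)\,e^{-x_n^2(z^{2/q}-1)/2}\le P(\Upsilon>1)\,z^{-x_n^2/q}.
\]
Hence $E[\Upsilon^2;\Upsilon>1]\lesssim P(\Upsilon>1)$.
\end{proof}

We turn to the variance. The Hermite expansion of the power function is
\[
x^q=\mu_q\sum_{k=0}^{q/2}\frac{b_k}{(2k)!}H_{2k}(x),\qquad b_k=q(q-2)\cdots(q-2k+2)\le q^k .
\]
So $\Cov(Z_0^q,Z_k^q)=\Gamma_q(\rho(k))$, where $\Gamma_q(x)=\mu_q^2\sum_{k\ge1}b_k^2x^{2k}/(2k)!$ satisfies
\begin{equation}\label{Gamma}
\tfrac12q^2\mu_q^2x^2\le\Gamma_q(x)\le\mu_q^2(\cosh qx-1).
\end{equation}
For $j\ne l$ we have $|Z_jZ_l|\le\frac{1+\bar\rho}2(N_1^2+N_2^2)$ for suitable independent standard normal $N_1,N_2$. Also $E(N_1^2+N_2^2)^{x/2}\asymp\sqrt x\,\mu_x$ for $x\ge1$. Therefore there is $\eta_0\in(0,\frac12\log\frac43)$, depending only on $\bar\rho$, such that
\begin{equation}\label{pair}
\|Z_j^qZ_l^q\|_{a/2}\lesssim e^{-\eta_0q}\|N^q\|_a^2\qquad(j\ne l,\ 2\le a\le3).
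\end{equation}
Since $\Gamma_q\ge0$ and $\mu_{2q}\ge3\mu_q^2$, (\ref{Gamma}) gives, for all $q$,
\begin{equation}\label{slow}
s^2\ge\tfrac23n\mu_{2q},\qquad s^2\gtrsim q^2\mu_q^2\,nS_2 .
\end{equation}
Now let $q\asymp\log n$. We use (\ref{pair}) for the nonzero lags up to $q^{1/\alpha}$, and (\ref{Gamma}) for larger lags. This gives $s^2=n\mu_{2q}(1+o(1)+O(q^22^{-q}S_2))$. Since $w^2\lesssim q^22^{-q}S_2\lesssim w^2+o(1)$, we obtain
\begin{equation}\label{var}
s^2\asymp n\mu_{2q}(1+w^2),\qquad\text{and}\quad s^2\sim n\mu_{2q}\ \text{ if }w\to0 .
\end{equation}

\subsection{Separating short and long memory}\label{split}

Fix $\delta\in(0,1/4]$. For large $M$, the function $\min(\varphi,M)$ is continuous and positive on the circle, and its integral exceeds $1-\delta$. By Weierstrass' theorem there is an even trigonometric polynomial $\varphi_0$, of degree at most some $m\ge1$, with $0<\varphi_0<\varphi$ and $\int\varphi_0=1-\delta$. We may therefore assume that
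\[
Z=X+G,
\]
where $X$ and $G$ are independent centered stationary Gaussian sequences with spectral densities $\varphi_0$ and $\varphi-\varphi_0$. The sequence $X$ is $m$-dependent, and $\xi=G/\sqrt\delta$ is as in Section \ref{tools}. Constants may depend on $\delta$ from now on.

Write $E_G$ for the conditional expectation given $G$, and set
\[
U_j=Z_j^q/s,\qquad Y_j=U_j-E_GU_j,\qquad T=\sum_jY_j .
\]
This gives the orthogonal decomposition $F=T+W+V$, where $W$ and $V$ are as in (\ref{WV}), with
\begin{equation}\label{ak}
a_k=\frac{\mu_qb_k\delta^k}{s\sqrt{(2k)!}},\qquad\|a\|\le e^{4\delta q}\,\frac{\mu_q}s .
\end{equation}
Let $\nu$ be the sum of $\nu_W$ and $n$ times the law of $U_0$. By (\ref{slow}), $\int x^2d\nu\le3$.

For $c\in[0,1]$ put
\[
\gamma(c)=\Big(\frac c2\log2+\alpha-\frac12\Big)_+,\qquad\beta(c)=\min\{\psi(c),3\gamma(c)\}.
\]
If $q/\log n\to c\in(0,1]$, then (\ref{var}) and Lemma \ref{ell} give
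\begin{equation}\label{expo}
a_1n^{1-\alpha}\asymp\min(1,w)=n^{-\gamma(c)+o(1)},\qquad\min(1,\ell+w^3)=n^{-\beta(c)+o(1)}.
\end{equation}

\subsection{Asymptotic distribution and exact rate}

The following two estimates are proved in the Appendix. The first is an expansion whose error is smaller than the rate we seek by a power of $n$. The second lets us pass from characteristic functions to total variation.

\begin{proposition}\label{expansion}
Let $q/\log n\to c\in(0,1]$. For $\delta$ small enough there is $\eta>0$ such that
\[
|Ee^{\ii tF}-\Psi_\nu(t)|\lesssim(1+|t|)^3n^{-\beta(c)-\eta}\qquad\text{for }|t|\le n^{\psi(c)/4}.
\]
\end{proposition}

\begin{lemma}\label{high}
Let $q/\log n\to c\in(0,1)$ and $w\to0$. For every $\varepsilon>0$,
$\int_{|t|\ge n^\varepsilon/2}|Ee^{\ii tF}|\,dt\lesssim n^{-1}$.
\end{lemma}

\begin{theorem}\label{rate}
Assume (A), and let the even degrees $q$ satisfy $q/\log n\to c\in(0,1)$. Then
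\[
\dtv(F_{q,n},N)\asymp\min(1,\ell+w^3).
\]
The lower bound also holds for $c=1$. If $H<3/4$ and $c\in(0,1)$, then $\dtv(\tilde F_{q,n},N)\asymp\ell+w^2$.
\end{theorem}

\begin{proof}
\emph{Lower bound.} Let $c\in(0,1]$. By (\ref{nuW}), (\ref{var}) and (\ref{expo}),
\[
\int\min(1,x^3)\,d\nu\gtrsim\frac{\ell}{(1+w)^3}+\min(1,w)^3\gtrsim\min(1,\ell+w^3).
\]
By (\ref{expo}), the error in Proposition \ref{expansion} at $t=1$ is negligible in comparison. Lemma \ref{skew} then gives
\begin{equation}\label{sin}
|E\sin F|\gtrsim\min(1,\ell+w^3).
\end{equation}
Since $E\sin N=0$, this proves the lower bound.

\emph{Upper bound.} The bound is trivial along subsequences where $w$ stays away from zero, so assume $w\to0$. Put $\Delta=\ell+w^3$. By (\ref{nuW}) and (\ref{var}), $EW^2\to0$ and
\[
\int x^3d\nu_W\lesssim q^32^{-3q/2}n^{-1/2}S_{3/2}^2 .
\]
The right side is $O(w^3)$ if $\alpha<2/3$, and $o(n^{-1/2})=o(\ell)$ otherwise. With Lemma \ref{ell} we get $\int\min(x^2,x^3)\,d\nu\lesssim\Delta$.

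Let $\tau=n^\varepsilon$ with $\varepsilon=\min(\eta,\psi(c))/5$, and let $K(t)=\int R_t\,d\nu$. For $|t|\le\tau$ and $n$ large, (\ref{taylor}) gives
\[
0\le\operatorname{Re}K(t)\le|t|^pnEU_0^p+t^2EW^2\le1+t^2/4,\qquad|K(t)|+|K'(t)|\lesssim(1+|t|)^3\Delta .
\]
Take a smooth even function $\chi$ with values in $[0,1]$, supported in $[-1,1]$ and equal to $1$ on $[-1/2,1/2]$. Let $g$ be the real function with Fourier transform
\[
\hat g(t)=\chi(t/\tau)\big(\Psi_\nu(t)-e^{-t^2/2}\big).
\]
Then $|\hat g|+|\hat g'|\lesssim\Delta(1+|t|)^4e^{-t^2/4}$, so $\|g\|_1\lesssim\|\hat g\|_2+\|\hat g'\|_2\lesssim\Delta$.

By Proposition \ref{expansion}, Lemma \ref{high} and Fourier inversion, the densities $f_F$ and $f_N$ of $F$ and $N$ satisfy
\[
\|f_F-f_N-g\|_\infty\lesssim\tau^4n^{-\beta(c)-\eta}+n^{-1}=o(\Delta/\log n).
\]
Consequently
\[
\dtv(F,N)=\int(f_N-f_F)_+\le\|g\|_1+2\log n\,\|f_F-f_N-g\|_\infty+P(|N|>\log n)\lesssim\Delta .
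\]

\emph{Asymptotic variance.} Let $H<3/4$, so that $w\to0$, and put $\sigma^2=nu_q/s^2$. Then $\dtv(\tilde F_{q,n},N)=\dtv(F,\sigma N)$. By (\ref{Gamma}), for any $q$,
\begin{equation}\label{sigma}
\sigma^2-1=\frac n{s^2}\sum_{k\in\mathbb Z}\min\Big(1,\frac{|k|}n\Big)\Gamma_q(\rho(k))\gtrsim\frac{q^2\mu_q^2n^{2-2\alpha}}{s^2}.
\end{equation}
Splitting the sum at $|k|=q^{1/\alpha}$ and using (\ref{var}), we find
\[
w^2\lesssim\sigma^2-1\lesssim w^2+q^{2/\alpha}/n\lesssim w^2+\ell .
\]
Now $\dtv(N,\sigma N)\asymp\sigma^2-1$, and $|\dtv(F,\sigma N)-\dtv(N,\sigma N)|\lesssim\Delta$. Also $\dtv(F,\sigma N)\gtrsim\Delta$ by (\ref{sin}). Together these give $\dtv(F,\sigma N)\asymp\ell+w^2$.
\end{proof}

\section{The best rate of convergence}\label{optim}

To optimize over all degrees we must also treat those outside the range of Theorem \ref{rate}.

\subsection{Small degrees: arbitrary even polynomials}

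In this subsection we take $\xi=Z/\sqrt v$ in (\ref{WV}), and we write $\gamma_0=\gamma(0)=(\alpha-1/2)_+$.

\begin{lemma}\label{small}
Let $B=\sum_{k\ge1}a_kJ_{2k}$ have variance one, with coefficients depending on $n$ such that $\|a\|\le n^{o(1)}|a_1|$. Then $|a_1|n^{1-\alpha}=n^{-\gamma_0+o(1)}$. Moreover:
\begin{enumerate}
\item $|E\sin B|\ge n^{-3\gamma_0-o(1)}$ if $H>2/3$, and $|E\sin B|\gtrsim1$ if $H>3/4$;
\item $E\cos B=e^{-1/2}+O(n^{-2\gamma_0-\eta})$ for some $\eta>0$ if $5/8<H<3/4$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume $a_1>0$. Since $EJ_{2k}^2\le EJ_4^2\lesssim nS_4$ for $k\ge2$,
\[
a_1^2nS_2\lesssim1\lesssim a_1^2n\big(S_2+n^{o(1)}S_4\big).
\]
This gives the first claim, and also $a_1n^{1-\alpha}\asymp1$ when $\alpha<1/2$. By Lemma \ref{decouple} and (\ref{cfW}),
\[
|Ee^{\ii B}-\Psi_{\nu_W}(1)|\le n^{-2\gamma_0-\kappa+o(1)}.
\]
If $\alpha<2/3$, then $\kappa>\gamma_0$, and point 1 follows from Lemma \ref{skew} and (\ref{nuW}). If $1/2<\alpha<3/4$, then $\kappa>0$ and $0<\gamma_0<1/4$. Point 2 then follows from
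\[
|\Psi_{\nu_W}(1)-e^{-1/2}|\lesssim\int x^3d\nu_W\le n^{-\min(1/2,\,3\gamma_0)+o(1)}.\qedhere
\]
\end{proof}

A polynomial such as $H_4(x/\sqrt{v_0})$ has no second-chaos component when $v=v_0$. Any lower bound for general polynomials must therefore allow exceptional values of $v$. The next theorem shows that, as with superefficiency, there are few of them.

\begin{theorem}\label{barrier}
Fix a correlation $\rho$ satisfying (A) with $H>2/3$, and a compact interval $I\subset(0,\infty)$ of positive length. Let $f_n$ be nonconstant even polynomials of degree $q=o(\log n)$. Let $B_n(v)$ be the standardization of $\sum_jf_n(Z_j)$ when $Z$ has variance $v$. Then there are sets $I_n\subset I$ with Lebesgue measure $|I_n|\to0$ such that
\[
\inf_{v\in I\setminus I_n}\dtv(B_n(v),N)\ge n^{6H-9/2-o(1)}\qquad\text{if }H\le3/4 .
\]
If $H>3/4$, this infimum is bounded away from zero for large $n$.
\end{theorem}

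\begin{proof}
The function $\lambda(v)=Ef_n(\sqrt vN)$ is a polynomial of degree $q/2$. Gaussian integration by parts and the heat equation give
\[
E[f_n(\sqrt vN)H_{2k}(N)]=v^kEf_n^{(2k)}(\sqrt vN)=(2v)^k\lambda^{(k)}(v).
\]
So the coefficients $a_k$ of $B_n(v)$ are proportional to $(2v)^k\lambda^{(k)}(v)/\sqrt{(2k)!}$.

Normalize $f_n$ so that $\sup_I|\lambda'|=1$. By Bernstein's growth lemma \cite{BoE}, $|\lambda'|\le C^q$ at complex points within distance one of $I$, where $C$ depends only on $I$. Cauchy's estimates give $|\lambda^{(k)}|\le(k-1)!\,C^q$ on $I$. With a larger $C$ we deduce $\|a\|\le C^q|a_1|/|\lambda'(v)|$.

Let $I_n=\{v\in I:|\lambda'(v)|\le e^{-\sqrt{q\log n}}\}$. Remez' inequality \cite{BoE} states that $\sup_I|P|\le(4|I|/|I'|)^d\sup_{I'}|P|$ for a polynomial $P$ of degree at most $d$ and a measurable $I'\subset I$. It gives
\[
|I_n|\le4|I|\,e^{-2\sqrt{(\log n)/q}}\to0 .
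\]
For any sequence $v_n\in I\setminus I_n$ we have $\|a\|\le n^{o(1)}|a_1|$, so Lemma \ref{small} applies.
\end{proof}

\subsection{Large degrees}

\begin{lemma}\label{large}
If $q/\log n\to c\in(1,\infty]$, then $\liminf_n\dtv(F_{q,n},N)>0$. If moreover $H\le3/4$, then $F_{q,n}\to0$ in probability.
\end{lemma}

\begin{proof}
Use the decomposition of Section \ref{split} with $\delta<\alpha\log2$. Given $G$, the variable $T$ splits into $m+1$ sums of independent centered variables. For each such sum and $1\le a\le2$, the inequality of von Bahr and Esseen \cite{BE} reads $E_G|\sum Y_j|^a\le2\sum E_G|Y_j|^a$. By (\ref{mom}) and (\ref{slow}),
\[
E|T|^a\lesssim n^{1-a/2}(a/2)^{aq/2}.
\]
Because $c>1$, this tends to zero for $a<2$ close enough to $2$.

Next, (\ref{slow}) implies $s^2\gtrsim n\mu_q^22^{\alpha q}S_2^{1-\alpha}$, and a comparison of exponents shows that $S_4\lesssim S_2^{1-\alpha}$. Hence
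\[
EV^2\lesssim(\mu_q/s)^2e^{\delta q}nS_4\lesssim e^{\delta q}2^{-\alpha q}\to0 .
\]
Thus $F-W\to0$ in probability. If $\alpha\ge1/2$, then $EW^2\lesssim q^22^{-q}S_2\to0$, and both claims follow. If $\alpha<1/2$, then (\ref{cfW}), (\ref{nuW}) and Lemma \ref{skew} give $|E\sin W|\gtrsim(EW^2)^{3/2}$. If $F$ converged in law to $N$ along a subsequence, so would $W$. This would force $EW^2\to0$, a contradiction.
\end{proof}

\subsection{The optimal degree}

\begin{theorem}\label{best}
Assume (A), and let $D_n=\inf_q\dtv(F_{q,n},N)$, the infimum being over all even $q\ge2$.
\begin{enumerate}
\item If $2/3<H\le H^*$, then $D_n=n^{-\psi(c_H)+o(1)}$, where $c_H\in(0,1]$ is the unique solution of
\[
\psi(c)=\tfrac32(c\log2+3-4H).
\]
For $H<H^*$ the exponent $\psi(c_H)$ is positive, and it is attained whenever $q\sim c_H\log n$.

\item If $2/3<H<H^\circ$, then $c_H=(12H-8)/(3\log3)$ and
\[
D_n\asymp n^{-1/2}\big(n^{6H-4}\log^3n\big)^{\vartheta},\qquad\vartheta=\frac{\log(3/2)}{\log3}\approx0.369 .
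\]

\item If $H>H^*$, then $\liminf_nD_n>0$.

\item If $5/8<H<3/4$, then
\[
\inf_q\dtv(\tilde F_{q,n},N)\asymp n^{-1/2}\big(n^{4H-5/2}\log^2n\big)^{\tilde\vartheta},\qquad\tilde\vartheta=\frac{\log(27/8)}{\log(27/2)}\approx0.467 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
For the lower bounds it suffices, by extracting subsequences, to consider degrees with $q/\log n\to c\in[0,\infty]$. Lemma \ref{large} disposes of $c>1$; for point 4, note that $|\tilde F_{q,n}|\le|F_{q,n}|$. When $c=0$, Lemma \ref{small} applies to $B=F$, because its coefficients $a_k=\mu_qb_k/(s\sqrt{(2k)!})$ satisfy $\|a\|\le e^{4q}a_1$.

\emph{Points 1 and 3.} By Lemma \ref{small} and Theorem \ref{rate}, $\dtv(F,N)\ge n^{-\beta(c)-o(1)}$ for $c\in[0,1]$, and this exponent is exact for $c\in(0,1)$. The increasing function $c\mapsto\frac32(c\log2+3-4H)$, whose positive part is $3\gamma(c)$, lies below $\psi$ at $c=0$. It is at least $\psi(1)=0$ at $c=1$ exactly when $H\le H^*$. In that case $\beta$ is maximal at $c_H$, and if $H<H^*$ then $c_H<1$ is the only maximizer. This proves point 1. If $H>H^*$, then $w\to\infty$ for every $c\in(0,1]$. Point 3 then follows from Theorem \ref{rate} for these $c$, and from Lemma \ref{small} for $c=0$.

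\emph{Point 2.} On $[0,c^\circ]$ the equation for $c_H$ is linear. Its solution is the stated value, which is below $c^\circ$ exactly when $H<H^\circ$. Only $c=c_H$ needs to be considered, and then $\ell\asymp(3/2)^{3q/2}n^{-1/2}$. Since $(3/2)^{1-\vartheta}2^{-\vartheta}=1$,
\[
\ell+w^3\ge\ell^{1-\vartheta}w^{3\vartheta}\asymp n^{-1/2}\big(n^{6H-4}\log^3n\big)^\vartheta .
\]
The two sides are of the same order when $\ell\asymp w^3$, that is, when $3^{3q/2}\asymp q^3n^{6H-4}$. Such an even $q$ exists, because passing from $q$ to $q+2$ changes $3^{3q/2}q^{-3}$ by a bounded factor.

\emph{Point 4.} For $c\in(0,1)$, Theorem \ref{rate} gives the exponent $\min\{\psi(c),2\gamma(c)\}$. The corresponding lower bound also holds at $c=1$, by (\ref{sin}). At $c=0$, (\ref{sigma}) and Lemma \ref{small} give $\sigma^2-1\ge n^{-2\gamma_0-o(1)}$, and then
\[
2\dtv(F,\sigma N)\ge E\cos F-e^{-\sigma^2/2}\ge n^{-2\gamma_0-o(1)}.
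\]
So the lower bound holds on all of $[0,1]$. The exponent has its unique maximum at $c=(8H-5)/\log(27/2)\in(0,c^\circ)$. We conclude as in point 2, using $\ell+w^2\ge\ell^{1-\tilde\vartheta}w^{2\tilde\vartheta}$ and $(3/2)^{3(1-\tilde\vartheta)/2}2^{-\tilde\vartheta}=1$.
\end{proof}

\begin{remark}
The value of $H^*$ has a simple explanation. Long memory becomes negligible once $2^q$ exceeds roughly $n^{4H-3}$. Single observations take over once $q$ exceeds roughly $\log n$. There is room between these two limits when $4H-3<\log2$. This threshold concerns standardized power variations; we make no such claim for other polynomials of logarithmic degree.
\end{remark}

\section{A lower bound for all estimators}\label{all}

The estimator of $v$ attached to the power variation is
\begin{equation}\label{vhat}
\hat v_{q,n}=\Big(\frac1{n\mu_q}\sum_jZ_j^q\Big)^{2/q}=v\Big(1+\frac{s}{n\mu_q}F_{q,n}\Big)^{2/q},
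\end{equation}
where $s$ is computed for unit variance. Suppose that $q/\log n\to c\in(0,1)$ and $w\to0$. Then $s/(n\mu_q)\to0$, so Theorem \ref{rate} and (\ref{var}) give
\begin{equation}\label{clt}
\frac{\hat v_{q,n}-v}{v\,e_n}\to N\ \text{ in law},\qquad e_n=\frac{2\sqrt{\mu_{2q}}}{q\mu_q\sqrt n}\asymp\frac{n^{-\alpha}}w .
\end{equation}
For $H>3/4$ the quadratic estimator has standard deviation of order $n^{-\alpha}$. Normality has therefore cost a factor $1/w$ in accuracy. We now show that every estimator must pay an unbounded factor, if it is to tolerate small changes of the spectrum near the origin.

For $t\ge0$, let $P_{n,t}$ be the law of $n$ consecutive terms of the centered stationary Gaussian sequence with covariance
\[
\rho(k)+t\,n^{-\alpha}\frac{\sin(k/n)}{k/n}.
\]
Its variance is $v_{n,t}=1+tn^{-\alpha}$. This covariance is still equivalent to $Ak^{-\alpha}$. It is $O((1+|k|)^{-\alpha})$ uniformly in $n$ and in bounded $t$.

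Call a sequence of estimators $\hat v_n$ \emph{regularly normal}, with deterministic standard errors $e_n(t)>0$, if for some $t_0>0$ and each $t\in[0,t_0]$,
\[
(\hat v_n-v_{n,t})/e_n(t)\to N\quad\text{in law under }P_{n,t}.
\]
The estimators may depend on $\rho$, and no moment assumption is made on them.

\begin{theorem}\label{price}
Assume (A) with $H>3/4$.
\begin{enumerate}
\item Every regularly normal sequence of estimators satisfies $n^{2-2H}\sup_{t\le t_0}e_n(t)\to\infty$.
\item If $H<H^*$, then for every sequence $\omega_n\to\infty$ there are even degrees $q$ for which $\hat v_{q,n}$ is regularly normal with $e_n(t)=e_n\le\omega_nn^{2H-2}$ for large $n$.
\end{enumerate}
\end{theorem}

\begin{proof}
For point 1, we show that the mean of a suitably truncated estimator can grow at most like $\sqrt t$, while analytic continuation forces it to grow like $t$.

\emph{Step 1: the likelihoods.} Write the covariance matrix of $P_{n,t}$ as $\Sigma+t\Sigma'$. The matrix $\Sigma'$ is $n^{-\alpha}$ times the average of $z_xz_x^*$ over $|x|\le1/n$, where $z_x=(e^{\ii jx})_j$.

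Let $Q(x)=\sum_jy_je^{\ii jx}$ with $y\in\mathbb C^n$. Then $Q$ is its own convolution with the Dirichlet kernel $(2\pi)^{-1}\sum_je^{\ii jx}$. For $|x|\le1/n$, the Cauchy--Schwarz inequality and (A) give
\[
|Q(x)|^2\lesssim\int|Q|^2\varphi\cdot\int_{-\pi}^\pi\frac{n^2|u|^{1-\alpha}}{(1+n|u|)^2}\,du\lesssim n^\alpha\,y^*\Sigma y .
\]
By duality $z_x^*\Sigma^{-1}z_x\lesssim n^\alpha$. Hence the eigenvalues $d_j\ge0$ of $\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}$ satisfy $\sum_jd_j\le C_0$, with $C_0$ independent of $n$.

After a linear change of coordinates, $P_{n,t}$ has density
\[
f_t(x)=\prod_j\big(2\pi(1+td_j)\big)^{-1/2}\exp\Big(-\frac{x_j^2}{2(1+td_j)}\Big).
\]
Its relative entropy with respect to $P_{n,0}$ is $\frac12\sum_j(td_j-\log(1+td_j))\le C_0t/2$. The density extends holomorphically to $\operatorname{Re}t>0$. With $t'=|t|^2/\operatorname{Re}t$, one has $|1+td_j|\ge1$ and $\operatorname{Re}\frac1{1+td_j}\ge\frac1{1+t'd_j}$. Therefore
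\begin{equation}\label{complex}
|f_t|\le e^{C_0t'/2}f_{t'} .
\end{equation}

\emph{Step 2: the contradiction.} Suppose that $\sup_{t\le t_0}e_n(t)\le Mn^{-\alpha}$ along a subsequence, and put $\tau_n=n^\alpha(\hat v_n-1)$. For $t\le t_0$, the laws of $\tau_n$ under $P_{n,t}$ are tight. Their limit points are normal laws, possibly degenerate, with mean $t$ and variance at most $M^2$. So for each fixed $K$,
\[
\limsup_nE_{n,0}\exp\Big(\frac{\min(\tau_n^2,K^2)}{4M^2}\Big)\le\sqrt2 .
\]
Let $g_n$ be $\tau_n$ clipped to $[-K_n,K_n]$, where $K_n\to\infty$ so slowly that $E_{n,0}e^{g_n^2/(4M^2)}\le2$ for large $n$. The entropy inequality $E_Ph\le\operatorname{Ent}(P|P')+\log E_{P'}e^h$ gives
\begin{equation}\label{growth}
E_{n,t}\,g_n^2\le4M^2(C_0t/2+\log2)\qquad\text{for all }t\ge0 .
\end{equation}
Set $\Phi_n(t)=\int g_nf_t$. By (\ref{growth}), the variables $g_n$ are uniformly integrable under $P_{n,t}$, so $\Phi_n(t)\to t$ for $0<t\le t_0$. By (\ref{complex}) and (\ref{growth}), the $\Phi_n$ are holomorphic and locally uniformly bounded on $\operatorname{Re}t>0$. Vitali's theorem now gives $\Phi_n(t)\to t$ for every $t>0$. This contradicts (\ref{growth}) for large $t$, and proves point 1.

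\emph{Step 3: point 2.} Choose $q$ so that $w\asymp\min(\omega_n,\log n)^{-1/2}$. Then $q/\log n\to(4H-3)/\log2\in(0,1)$, and the standard error in (\ref{clt}) is $o(\omega_nn^{-\alpha})$.

Fix $t$. Realize $P_{n,t}$ as the law of $Z$ plus an independent Gaussian sequence, and let $Z'$ be this sum divided by $\sqrt{v_{n,t}}$. Then
\[
E\Big(\sum_j\big((Z_j')^q-Z_j^q\big)\Big)^2=\sum_{j,l}\big[\Gamma_q(EZ_jZ_l)+\Gamma_q(EZ_j'Z_l')-2\Gamma_q(EZ_jZ_l')\big].
\]
The three correlations differ by $O(n^{-\alpha})$, and $|\Gamma_q'|\le q\mu_{2q}$ on $[-1,1]$. So the lags up to $q^{1/\alpha}$ contribute $O(q^{1+1/\alpha}n^{1-\alpha}\mu_{2q})$. The three correlations are also $O((1+|j-l|)^{-\alpha})$, so by (\ref{Gamma}) the other lags contribute $O(w^2n\mu_{2q})$. The total is $o(s^2)$. Hence $s^{-1}\sum_j((Z_j')^q-\mu_q)\to N$ in law, and (\ref{clt}) holds under $P_{n,t}$ with $v=v_{n,t}\to1$.
\end{proof}

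\begin{remark}
Point 1 does not contradict the $\sqrt n$ rates available in parametric models, for instance through the finite differences of \cite[Section 5]{ESV}. Those methods recover $v$ from the assumed form of the spectrum. As for point 2, one could also obtain normality by adding independent Gaussian noise to the quadratic estimator. A high power has the same effect without randomization.
\end{remark}

\section{Application to the fractional Ornstein--Uhlenbeck process}\label{fou}

Let $X^\theta_0=0$ and $dX^\theta_t=-\theta X^\theta_tdt+dB_t^H$. Here $B^H$ is a fractional Brownian motion with known $H\in(1/2,1)$, and $\theta>0$ is unknown. Then $X_k^\theta=Z_k-e^{-\theta k}Z_0$, where $Z$ is the stationary solution.

By \cite{CKM} (see also the appendix of \cite{ESV}), $Z$ has variance $v=H\Gamma(2H)\theta^{-2H}$, and its covariance is equivalent to $H(2H-1)\theta^{-2}k^{2H-2}$. At integer times its spectral density is a positive multiple of
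\[
\sum_{k\in\mathbb Z}\frac{|x+2\pi k|^{1-2H}}{\theta^2+(x+2\pi k)^2}.
\]
So Condition (A) holds. Compute $\hat v_{q,n}$ from $X^\theta_{j_0},\dots,X^\theta_{j_0+n-1}$, where $j_0=\lceil\log^2n\rceil$, and set
\[
\check\theta_{q,n}=\big(H\Gamma(2H)/\hat v_{q,n}\big)^{1/(2H)}.
\]

\begin{corollary}
The statements about $F_{q,n}$ in Theorems \ref{rate} and \ref{best} also hold for
\[
\frac{n\mu_q}s\Big(\big(\theta/\check\theta_{q,n}\big)^{qH}-1\Big).
\]
In particular, if $1/2<H<H^*$ and $q/\log n\to c$ with $(4H-3)_+/\log2<c<1$, then
\[
\frac{qH\mu_q\sqrt n}{\theta\sqrt{\mu_{2q}}}\big(\check\theta_{q,n}-\theta\big)\to N\quad\text{in law}.
\]
\end{corollary}

\begin{proof}
For stationary data the first statistic equals $F_{q,n}$, by (\ref{vhat}). The covariance matrices of the actual and the stationary data differ by $O(ne^{-\theta j_0})$ in Hilbert--Schmidt norm. The eigenvalues of the stationary one are bounded below, because $\inf\varphi>0$. By Pinsker's inequality and the formula for the Gaussian relative entropy, the two laws are at total variation distance $O(ne^{-\theta j_0})=o(n^{-1})$. This bound does not involve $q$, and it is negligible compared with all our rates. The limit theorem follows from (\ref{clt}) by the delta method.
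\end{proof}

\section{Appendix}

\begin{proof}[Proof of Lemma \ref{decouple}]
Write $\xi_j=I_1(\epsilon_j)$ and $g_b=\sum_j\epsilon_j^{\otimes b}$, so that $J_b=I_b(g_b)/\sqrt{b!}$. Let $b\le b'$ be even with $b'\ge4$, and let $1\le r\le b$ with $r<b'$. Then
\[
\|g_b\otimes_rg_{b'}\|^2=\sum_{i,j,k,l}\varrho_{ij}^r\,\varrho_{kl}^r\,\varrho_{ik}^{b-r}\,\varrho_{jl}^{b'-r}.
\]
If $r$ is odd, all four exponents are at least $1$, and one of $r$ and $b'-r$ is at least $3$. By (\ref{young}) the sum is then $O(nS_3S_{3/2}^2)$. If $r$ is even, both $r$ and $b'-r$ are at least $2$, so the sum is $O(nS_2^3)$. H\"older's inequality gives $S_2^3\le S_3S_{3/2}^2$. These constants do not depend on $b,b',r$, because $|\varrho|\le1$. Furthermore
\[
\Big[r!\binom br\binom{b'}r\Big]^2\frac{(b+b'-2r)!}{b!\,b'!}=\binom br\binom{b'}r\binom{b+b'-2r}{b-r}\le4^{b+b'-r}.
\]
Since $\sum_rr2^{-r}=2$, formula (\ref{product}) yields
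\[
\big(\Var\langle DJ_b,DJ_{b'}\rangle\big)^{1/2}\lesssim2^{b+b'}\sqrt{nS_3}\,S_{3/2}=2^{b+b'}n^{2-2\alpha-\kappa+o(1)}.
\]
Let $\Theta_1=\langle DW,-DL^{-1}V\rangle$ and $\Theta_2=\langle DV,-DL^{-1}V\rangle$. Their means are $0$ and $EV^2$. By the last display, the sum $\varsigma$ of their standard deviations is at most $\|a\|^2n^{2-2\alpha-\kappa+o(1)}$.

Put $h(u)=Ee^{\ii tW+\ii uV}$. Integration by parts gives $h'(u)=-E[(t\Theta_1+u\Theta_2)e^{\ii tW+\ii uV}]$. Hence $|h'(u)+uEV^2h(u)|\le|t|\varsigma$ for $|u|\le|t|$. Integrating from $0$ to $t$ gives $|h(t)-e^{-t^2EV^2/2}h(0)|\le t^2\varsigma$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{expansion}]
We drop the argument $c$ from $\psi,\gamma,\beta$. Put $\mathcal L=nEU_0^p$. By Lemma \ref{ell} and (\ref{slow}), $\mathcal L\le n^{-\psi+o(1)}$. If $c=1$, then $p=2$ and $\mathcal L\le3/2$. In all cases, therefore,
\begin{equation}\label{range}
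|t|^p\mathcal L\lesssim1\qquad\text{for }|t|\le n^{\psi/4}.
\end{equation}

\emph{Step 1: moments.} Since $\delta\le1/4$, hypercontractivity and (\ref{mom}) give
\begin{equation}\label{hyper}
\|E_GU_0\|_p\le\|U_0\|_{3/2}\lesssim e^{-\eta_0q}\|U_0\|_p,\qquad\|E_GY_0^2\|_2\le\|E_GU_0^2\|_2\le\|U_0^2\|_{1+\delta}\lesssim\frac{e^{\delta q}}n .
\end{equation}
Also $\|Y_0\|_p\le2\|U_0\|_p$ and $\|Y_0\|_2\lesssim n^{-1/2}$. Combining (\ref{hyper}) with (\ref{pair}),
\begin{equation}\label{pairY}
\|Y_jY_l\|_{p/2}\lesssim e^{-\eta_0q}\|U_0\|_p^2\qquad(j\ne l).
\end{equation}

\emph{Step 2: a differential equation for $\phi(t)=E_Ge^{\ii tT}$.} Put
\[
A_j=\sum_{0<|l-j|\le m}Y_l,\qquad T_j=\sum_{|l-j|>m}Y_l,\qquad T_j'=\sum_{|l-j|>2m}Y_l,\qquad B_j=\sum_{|l-j|\le2m}|Y_l| .
\]
Given $G$, the variable $Y_j$ is centered and independent of $T_j$, and $Y_jA_j$ is independent of $T_j'$. We have the identity
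\[
Y_je^{\ii tT}=Y_je^{\ii tY_j}e^{\ii tT_j}+\ii tY_jA_j\,e^{\ii tT_j'}\int_0^1e^{\ii t(Y_j+uA_j+T_j-T_j')}\,du .
\]
The integral differs from $1$ by at most $2(|t|B_j)^{p-2}$. Hence
\[
\phi'(t)=\sum_j\Big(\ii E_G[Y_j(e^{\ii tY_j}-1)]\,E_Ge^{\ii tT_j}-tE_G[Y_jA_j]\,E_Ge^{\ii tT_j'}\Big)+\mathcal E(t),
\]
where, by H\"older's inequality and (\ref{pairY}),
\[
E|\mathcal E(t)|\le2|t|^{p-1}\sum_jE\big[|Y_jA_j|B_j^{p-2}\big]\lesssim|t|^{p-1}e^{-\eta_0q}\mathcal L .
\]
Let $h_j=\ii E_G[Y_j(e^{\ii tY_j}-1)]-tE_G[Y_jA_j]$. Each of its two terms is bounded by $|t|E_G[|Y_j|B_j]$, whose $L^2$ norm is $O(|t|e^{\delta q}/n)$ by (\ref{hyper}). Both $E_Ge^{\ii tT_j}$ and $E_Ge^{\ii tT_j'}$ differ from $\phi(t)$ by at most $|t|E_GB_j$, whose $L^2$ norm is $O(|t|n^{-1/2})$. Replacing them by $\phi(t)$ thus costs $O(t^2e^{\delta q}n^{-1/2})$ in $L^1$, and turns the sum into $\phi(t)\sum_jh_j$.

The variable $h_j$ is a function of the block $(G_l)_{|l-j|\le m}$. This function is even, because $q$ is even and $X$ is symmetric. The covariance matrix of a block is invertible, so the largest correlation between the blocks around $j$ and $j'$ is $O((1+|j-j'|)^{-\alpha})$. Gebelein's inequality gives
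\[
\Big\|\sum_j(h_j-Eh_j)\Big\|_2\lesssim|t|\,e^{\delta q}(S_2/n)^{1/2}.
\]
Finally, $ET^2=\sum_jE[Y_j^2+Y_jA_j]$. It follows that $\sum_jEh_j=\Lambda'(t)$, where
\[
\Lambda(t)=-\frac{t^2}2ET^2+nER_t(Y_0).
\]
We have proved that
\[
E|\phi'(t)-\Lambda'(t)\phi(t)|\lesssim(1+|t|)^2\varepsilon_n,\qquad\varepsilon_n=e^{-\eta_0q}\mathcal L+e^{\delta q}(S_2/n)^{1/2}.
\]

\emph{Step 3: integration.} Let $|u|\le|t|\le n^{\psi/4}$. By (\ref{taylor}) and (\ref{range}), $\operatorname{Re}(\Lambda(t)-\Lambda(u))$ is bounded above. Variation of constants gives
\[
E|\phi(t)-e^{\Lambda(t)}|\lesssim(1+|t|)^3\varepsilon_n .
\]
We may replace $Y_0$ by $U_0$ in the term $nER_t(Y_0)$ at the same cost. Indeed (\ref{taylor}) and (\ref{hyper}) give
\[
nE|R_t(Y_0)-R_t(U_0)|\lesssim|t|^pn\|U_0\|_p^{p-1}\|E_GU_0\|_p\lesssim|t|^pe^{-\eta_0q}\mathcal L .
\]
Now $Ee^{\ii tF}=E[\phi(t)e^{\ii t(W+V)}]$ and $ET^2+EW^2+EV^2=1$. Apply Lemma \ref{decouple} and (\ref{cfW}), and bound $\|a\|$ by (\ref{ak}) and (\ref{expo}). We obtain
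\[
|Ee^{\ii tF}-\Psi_\nu(t)|\le(1+|t|)^3n^{o(1)}\Big(n^{-\psi-\eta_0c}+n^{\delta c-\min(1/2,\alpha)}+n^{8\delta c-2\gamma-\kappa}\Big).
\]

\emph{Step 4: the exponents.} Since $\delta$ may be taken as small as we wish, it remains to check that $\beta<\min(1/2,\alpha)$ and $\beta<2\gamma+\kappa$.

First, $\beta\le\psi<1/2$. If we had $\beta\ge\alpha$, then $\gamma>0$ and
\[
3\alpha\le3\gamma+2\psi\le3\alpha-\tfrac12+c\big(\tfrac32\log2-1\big)<3\alpha,
\]
which is absurd. For the second inequality there are three cases.
\begin{itemize}
\item If $\alpha\le1/3$, then $\kappa=\alpha>\gamma$, so $2\gamma+\kappa>3\gamma\ge\beta$.
\item If $1/3<\alpha\le2/3$, then $\kappa\ge1/6$, so $2\gamma+\kappa>\frac23(3\gamma)+\frac13\psi\ge\beta$.
\item If $\alpha>2/3$, then $2\gamma+\kappa=1/2+c\log2>\beta$.\qedhere
\end{itemize}
\end{proof}

\begin{proof}[Proof of Lemma \ref{high}]
We use the decomposition of Section \ref{split} with a new $\delta$, so small that
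\[
\varepsilon':=\min(1-c,2\varepsilon)-\frac{c\delta}{1-\delta}>0 .
\]
Since $\varphi_0>0$, we can write $X_j=\sqrt a\,N_j+X_j'$ for some $a\in(0,1-\delta)$. Here the $N_j$ are independent standard normal variables, and $X'$ is an independent $m$-dependent stationary Gaussian sequence. Let
\[
\zeta(t,u)=E\exp\big(\ii t(\sqrt aN+u)^q/s\big),\qquad M=\lceil n/(m+1)\rceil .
\]
Condition on $(X',G)$, keep only the indices divisible by $m+1$, and then integrate over $X'$. Since $\zeta$ is even in $u$, this gives
\begin{equation}\label{prod}
|Ee^{\ii tF}|\le\Big(\sup_{y\ge0}E|\zeta(t,X_0'+y)|\Big)^M .
\end{equation}

Put $x_0=\sqrt{2q}$. For real $u$, consider the interval of length $1/q$ with left endpoint $\max(x_0,u)$. On it, the density of $\sqrt aN+u$ is at least a constant times
\[
\Pi(u)=\exp\big(-((x_0-u)_++1)^2/(2a)\big).
\]
On the same interval, the derivative of $z\mapsto|t|z^q/s$ is at least $|t|qx_0^{q-1}/s$, and it varies by a factor of at most $2$. So the image of Lebesgue measure under this map dominates $1/(2q)$ times the uniform law on an interval of length at least $|t|x_0^{q-1}/s$. Since $1-|\sin x|/x\gtrsim\min(1,x^2)$ for $x>0$, we get
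\[
1-|\zeta(t,u)|\gtrsim q^{-1}\Pi(u)\min\big(1,t^2x_0^{2q-2}/s^2\big).
\]
By (\ref{var}), $x_0^{2q-2}/s^2=n^{c-1+o(1)}$. The function $\Pi$ is nondecreasing. With $b=(1-\delta-a)/(1-\delta)$, we thus have, for all $y\ge0$,
\[
E\Pi(X_0'+y)\ge P(X_0'\ge bx_0)\,\Pi(bx_0)=e^{-q/(1-\delta)+o(q)}.
\]
Inserting these estimates in (\ref{prod}) gives
\[
|Ee^{\ii tF}|\le\exp\big(-n^{\varepsilon'+o(1)}\big)\qquad\text{uniformly for }|t|\ge n^\varepsilon/2 .
\]

It remains to gain integrability at infinity. Let $r=(s/|t|)^{1/q}$, and write $\zeta(t,u)$ as an integral in $z$ against the density of $\sqrt aN+u$. The region $|z|\le r$ contributes $O(r)$. On each of the two remaining half-lines, the derivative of the phase is monotone and at least $q/r$ in absolute value. One integration by parts shows that these half-lines also contribute $O(r)$. Hence $|\zeta(t,u)|\le C_1(s/|t|)^{1/q}$, where $C_1$ depends only on $a$.

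Let $t_1=(2C_1)^qs$. For large $n$ we have $t_1\le e^{\log^2n}$ and $M\ge2q$. So (\ref{prod}) gives $|Ee^{\ii tF}|\le2^{-M}(t_1/t)^2$ for $|t|\ge t_1$. The integral in the lemma is therefore at most
\[
2t_1\Big(\exp\big(-n^{\varepsilon'+o(1)}\big)+2^{-M}\Big)\lesssim n^{-1}.\qedhere
\]
\end{proof}

\end{document}
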